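\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lam}{\lambda}
\newcommand{\tF}{\widetilde F}
\newcommand{\tG}{\widetilde G}

\title{Necessary and sufficient conditions for local linear convergence\\ of ADMM on nonconvex problems without prox-regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

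\begin{document}
\maketitle

\begin{abstract}
This work characterizes local linear convergence of the alternating direction method of multipliers (ADMM) on nonconvex problems.
Harwood proved local convergence for smooth equality constraints under linear independence and second-order sufficiency.
Here both blocks of the objective may be arbitrary lower semicontinuous semialgebraic or definable functions, and Harwood's smooth setting is covered as well.
Neither prox-regularity nor Clarke regularity is assumed, and solutions, multipliers and subproblem minimizers may all be nonunique.
At an isolated saddle point of the augmented Lagrangian, and at a generic one otherwise, linear convergence is shown to be equivalent to a primal and a dual quadratic growth condition.
Every penalty parameter above twice the one that creates the saddle point suffices, and the factor two is optimal.
An example in $\R^3$ shows that the dual condition is needed even for stability: with primal quadratic growth and a unique multiplier, ADMM can be unstable for every penalty parameter.
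\end{abstract}

\section{Introduction}
\label{sec:intro}

This work concerns the behavior of the standard alternating direction method of multipliers (ADMM) near a solution of a nonconvex problem.
Its starting point is a theorem of Harwood \cite[Thm.~1]{harwood}, which treats a $C^2$ objective with $C^2$ equality constraints kept inside the subproblem.
If a KKT point satisfies the linear independence constraint qualification and the second-order sufficient conditions, then for all large penalty parameters it attracts the iterates that come near it.
No linear rate is obtained there.
In practice ADMM is also applied with complementarity, cardinality and rank constraints, whose solutions often lie at singular points of the constraint set.
At such points the subproblem minimizer is neither unique nor continuous in the data, and the sensitivity analysis behind \cite{harwood} is unavailable.

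Much of the nonconvex theory is global.
The analyses in \cite{hong,lipong,themelis,wang} need some form of smoothness in one block, usually together with a range condition on the coupling matrices.
Lin, Yang, Chen and Ma \cite{lin} recently allowed two nonsmooth blocks with a large fixed penalty, assuming uniformly prox-regular data and a subtransversality condition on subdifferential graphs.
Atenas and Solodov \cite{atenas} treat related splitting methods for locally Lipschitz, Clarke regular functions, with vanishing step sizes.

The closest local result is that of Xie, Yang and Li \cite{xie}.
They consider a smooth term, a polyhedral convex term and a convex constraint set.
They prove local convergence of ADMM under strong variational sufficiency, with a linear rate when the set is polyhedral.
Rockafellar's progressive decoupling \cite{rockPD} rests on a similar hidden convexity, which Evens, Latafat and Patrinos \cite{evens} weaken to an assumed semimonotonicity inequality.
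For feasibility problems ADMM becomes the Douglas--Rachford method.
Its local convergence is known for super-regular sets that meet transversally \cite{hesse,phan} and for finite unions of convex sets \cite{bauschke}.
Thus the existing local results either restrict the singularities of the data or assume a monotonicity-type inequality.

\textbf{Contribution and structure.}
We show that for semialgebraic problems no restriction on the singularities is needed.
Suppose that the augmented Lagrangian with penalty $\rho_0$ has a saddle point.
Theorem~\ref{thm:main} states that, at every isolated saddle point and at a dense set of the others, ADMM converges linearly \emph{if and only if} two quadratic growth conditions hold.
In that case it does so for every $\rho>2\rho_0$.
Since the solutions may form a continuum, the second-order sufficient conditions need not hold.
In the setting of \cite{harwood}, the theorem gives a Q-linear rate and an explicit, optimal threshold for $\rho$ with no additional hypothesis.
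The proof rests on an asymptotic identity: the usual Lyapunov function decreases by a multiple of the augmented Lagrangian gap, evaluated with \emph{half} the penalty parameter.

Section~\ref{sec:statement} gives the problem, the method and the assumptions.
Section~\ref{sec:conv} proves the main result.
Section~\ref{sec:discussion} compares it with other work and treats subproblems that are solved only to stationarity.
Section~\ref{sec:examples} contains an application and examples showing that the hypotheses are needed.

\section{Statement and preliminaries}
\label{sec:statement}

\subsection{Problem statement, notation}

We consider
\begin{equation}
\label{problem}\tag{P}
\min_{x,y}\; F(x)+G(y)\quad \mathrm{s.t.}\quad Ax+By=b,
\end{equation}
where $F:\R^n\to\R\cup\set{+\infty}$, $G:\R^m\to\R\cup\set{+\infty}$ and $b\in\R^q$.
The matrices $A$ and $B$ are arbitrary.
Norms are Euclidean, and $\iota_X$ is the function equal to $0$ on $X$ and $+\infty$ elsewhere.
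The problem in \cite{harwood} has $F=f+\iota_{\{c=0\}}$ and $G=0$.
For $r\ge0$ let
\begin{align*}
L_r(x,y,\lam)&=F(x)+G(y)+\ip{\lam}{Ax+By-b}+\tfrac r2\norm{Ax+By-b}^2,\\
D_r(u,\lam)&=\inf_{x,y}\set{L_0(x,y,\lam)+\tfrac r2\norm{Ax+u-b}^2+\tfrac r2\norm{By-u}^2}.
\end{align*}
The first function is the augmented Lagrangian.
The second is a dual function, localized around $By=u$ and $Ax=b-u$.

\subsection{Method statement}

Given $\rho>0$ and $(y^0,\lam^0)$, a \emph{run} of ADMM is any sequence satisfying
\begin{equation}
\label{admm}
\begin{aligned}
x^{k+1}&\in\arg\min_x\set{F(x)+\ip{\lam^k}{Ax}+\tfrac\rho2\norm{Ax+By^k-b}^2},\\
y^{k+1}&\in\arg\min_y\set{G(y)+\ip{\lam^k}{By}+\tfrac\rho2\norm{Ax^{k+1}+By-b}^2},\\
\lam^{k+1}&=\lam^k+\rho(Ax^{k+1}+By^{k+1}-b).
\end{aligned}
\end{equation}
Ties may be broken in any way.
To study a local solution, we add to $F$ and $G$ the indicator functions of compact neighborhoods of it.
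The subproblems are then solved only over these neighborhoods.
We take this localization to be built into $F$ and $G$.
In the setting of \cite{harwood} it produces the same iterates as the rule used there (Appendix~\ref{app:smooth}).

\subsection{Assumptions}

The first assumption asks for a saddle point of the augmented Lagrangian.

\begin{assumption}
\label{a:saddle}
The functions $F$ and $G$ are lower semicontinuous and have bounded domains, and \eqref{problem} has a finite optimal value $p^*$.
For a fixed $\rho_0\ge0$, the set
\[
\Lambda=\set{\lam: L_{\rho_0}(x,y,\lam)\ge p^*\text{ for all }x,y}
\]
is nonempty.
\end{assumption}

Under this assumption all the minima above are attained, and the solution set $S$ of \eqref{problem} is nonempty and compact.
The set $\Lambda$ is closed and convex.
The method sees $y^k$ only through $By^k$, so we define
\[
Y=\set{B\bar y:(\bar x,\bar y)\in S},\qquad Z=Y\times\Lambda,
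\]
and we call the elements of $Z$ saddle points.

The second assumption rules out infinite oscillation in the optimal values of the subproblems,
\[
\phi(z)=\min_x\set{F(x)+\tfrac\rho2\norm{Ax+z}^2},\qquad
\psi(s)=\min_y\set{G(y)+\tfrac\rho2\norm{By+s}^2}.
\]
To $(\bar u,\bar\lam)\in Z$ we associate $\bar z=\bar\lam/\rho+\bar u-b$ and $\bar s=\bar\lam/\rho-\bar u$.
The points $z^*,s^*$ are associated to $(u^*,\lam^*)$ in the same way.

\begin{assumption}
\label{a:tame}
For every $\rho>\rho_0$, $(\bar u,\bar\lam)\in Z$ and $h\in\R^q$, the quotients
\[
\frac{\phi(\bar z+th)-\phi(\bar z)-t\ip{\bar\lam}{h}}{t^2},\qquad
\frac{\psi(\bar s+th)-\psi(\bar s)-t\ip{\bar\lam}{h}}{t^2}
\]
have limits as $t\downarrow0$.
\end{assumption}

\emph{Assumption~\ref{a:tame} is automatic when $F$ and $G$ are semialgebraic}, or more generally definable in an o-minimal structure.
Indeed, the quotients are then definable functions of $t$, and so they are monotone for small $t$ \cite[Ch.~3]{vdd}.
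They are bounded by \eqref{eq:chi} below.
This covers real-analytic objectives and constraints on compact balls with no constraint qualification, as well as rank and cardinality terms.
Assumption~\ref{a:tame} also holds for the $C^2$ problems of \cite{harwood}.

The third assumption refers to a given point $(u^*,\lam^*)\in Z$.
It is the condition that will prove necessary and sufficient.

\begin{assumption}
\label{a:growth}
There exist $r>\rho_0$, $\sigma>0$ and a neighborhood $N$ of $(u^*,\lam^*)$ such that
\begin{align}
\label{eq:primal}
L_r(x,y,\bar\lam)&\ge p^*+\sigma\dist(By,Y)^2
&&\text{whenever }\bar\lam\in\Lambda,\ (By,\bar\lam)\in N,\\
\label{eq:dual}
D_r(\bar u,\lam)&\le p^*-\sigma\dist(\lam,\Lambda)^2
&&\text{whenever }\bar u\in Y,\ (\bar u,\lam)\in N.
\end{align}
\end{assumption}

Primal growth \eqref{eq:primal} takes the place of the second-order sufficient conditions.
Dual growth \eqref{eq:dual} takes the place of linear independence.

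\subsection{Preliminary analysis}

Assumption~\ref{a:saddle} is in force from here on, and $\rho>\rho_0$.
The letter $C$ denotes positive constants that may change from line to line.
They may depend on the data and the penalty parameters, but not on the points considered or on the choice of minimizers.

Given $(\bar x,\bar y)\in S$ and any $\bar\lam\in\R^q$, put
\[
\tF(x)=F(x)-F(\bar x)+\ip{\bar\lam}{A(x-\bar x)},\qquad
\tG(y)=G(y)-G(\bar y)+\ip{\bar\lam}{B(y-\bar y)}.
\]
Then
\begin{align}
\label{eq:Lcentered}
L_r(x,y,\bar\lam)-p^*&=\tF(x)+\tG(y)+\tfrac r2\norm{A(x-\bar x)+B(y-\bar y)}^2,\\
\label{eq:Dcentered}
D_r(B\bar y,\bar\lam)-p^*&=\min_x\set{\tF(x)+\tfrac r2\norm{A(x-\bar x)}^2}
+\min_y\set{\tG(y)+\tfrac r2\norm{B(y-\bar y)}^2}.
\end{align}
Both minima in \eqref{eq:Dcentered} are nonpositive.
If $\bar\lam\in\Lambda$ and $r\ge\rho_0$, both are zero, as one sees by setting $y=\bar y$ or $x=\bar x$ in \eqref{eq:Lcentered}.
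Hence $D_r=p^*$ on $Z$ for $r\ge\rho_0$.
We also record that
\begin{equation}
\label{eq:residual}
L_r(x,y,\bar\lam)-p^*\ge\tfrac{r-\rho_0}{2}\norm{Ax+By-b}^2\qquad\text{for }\bar\lam\in\Lambda.
\end{equation}

Up to an additive constant, every $x$-subproblem has the form
\begin{equation}
\label{SP}\tag{SP}
\min_x\;\tF(x)+\tfrac\rho2\norm{A(x-\bar x)+h}^2
\end{equation}
for some $h\in\R^q$, and the $y$-subproblems have the analogous form.
Their solutions may jump as $h$ varies, but the size of the jumps is controlled.

\begin{lemma}
\label{lem:calm}
Let $\rho_0\le r<\rho$ and $\gamma=p^*-D_r(B\bar y,\bar\lam)$.
Every solution $x$ of \eqref{SP} satisfies
\[
\norm{A(x-\bar x)}\le C(\norm h+\sqrt\gamma),\qquad |\tF(x)|\le C(\norm h^2+\gamma),
\]
and likewise for the $y$-subproblem.
Every run satisfies
\begin{equation}
\label{eq:oneiter}
\norm{B(y^{k+1}-\bar y)}+\norm{\lam^{k+1}-\bar\lam}
\le C\big(\norm{B(y^{k}-\bar y)}+\norm{\lam^{k}-\bar\lam}+\sqrt\gamma\big).
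\end{equation}
\end{lemma}

\begin{proof}
Let $a=A(x-\bar x)$.
By \eqref{eq:Dcentered}, and by comparing $x$ with $\bar x$ in \eqref{SP},
\[
-\gamma-\tfrac r2\norm a^2\le\tF(x)\le\tfrac\rho2\norm h^2-\tfrac\rho2\norm{a+h}^2.
\]
Hence $\frac{\rho-r}{2}\norm a^2\le\rho\norm a\norm h+\gamma$, and both bounds follow.
For \eqref{eq:oneiter}, apply the first bound to $x^{k+1}$ with $h=B(y^k-\bar y)+(\lam^k-\bar\lam)/\rho$.
Then apply it to $y^{k+1}$ with $h=A(x^{k+1}-\bar x)+(\lam^k-\bar\lam)/\rho$, and use the multiplier update.
\end{proof}

We use the classical Douglas--Rachford variable $s^k=\lam^k/\rho-By^k$; see \cite{eckstein}.
A \emph{step from $s$} consists of a point $y$ attaining $\psi(s)$, a point $x$ attaining $\phi(s+2By-b)$, and the vectors
\[
\lam=\rho(s+By),\qquad w=Ax+By-b,\qquad s^+=s+w.
\]
For $k\ge1$ we have $s^k=\lam^{k-1}/\rho+Ax^k-b$.
It follows that $(y,\lam,x,s^+)=(y^k,\lam^k,x^{k+1},s^{k+1})$ is a step from $s^k$.

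Let $(\bar x,\bar y)\in S$, $\bar\lam\in\Lambda$ and $\bar u=B\bar y$.
In a step from $s$, the $y$-subproblem has parameter $h=s-\bar s$, and the $x$-subproblem has parameter $h+2B(y-\bar y)$.
Lemma~\ref{lem:calm} with $\gamma=0$ gives
\begin{equation}
\label{eq:step}
\norm{By-\bar u}+\norm{\lam-\bar\lam}+\norm{A(x-\bar x)}+\norm w\le C\norm{s-\bar s}.
\end{equation}
Let $Z_\rho=\set{\bar\lam/\rho-\bar u:(\bar u,\bar\lam)\in Z}$, which is closed because $Y$ is compact.
From \eqref{eq:step} and $s=\lam/\rho-By$ we obtain
\begin{equation}
\label{eq:equiv}
C^{-1}\dist(s,Z_\rho)\le\dist((By,\lam),Z)\le C\dist(s,Z_\rho).
\end{equation}

\section{Convergence analysis}
\label{sec:conv}

We first compute the decrease of $\norm{s-\bar s}^2$ in one step, using Assumption~\ref{a:tame}.
We then bound this decrease from below, using Assumption~\ref{a:growth}.
The second subsection combines the two estimates and proves the converse.

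\subsection{Supporting results}

The convex proof \cite[Appendix~A]{boyd} uses the subgradient inequality at the iterates, which fails here.
We replace it with a trapezoidal rule: to second order, the change of $F$ between $\bar x$ and a solution of \eqref{SP} is given by the average of the subgradients at these two points.

\begin{definition}
\label{def:uniform}
A point $(u^*,\lam^*)\in Z$ is \emph{uniform} if for every $\rho>\rho_0$ and $\epsilon>0$ there is $\delta>0$ with the following property.
Whenever $(\bar x,\bar y)\in S$, $\bar\lam\in\Lambda$, $\norm{(B\bar y,\bar\lam)-(u^*,\lam^*)}<\delta$ and $\norm h<\delta$, every solution $x$ of \eqref{SP} satisfies
\begin{equation}
\label{eq:trap}
\big|2\tF(x)+\rho\ip{a}{a+h}\big|\le\epsilon\norm h^2,\qquad a=A(x-\bar x),
\end{equation}
and likewise for the $y$-subproblem.
The set of uniform points is denoted $Z^\circ$.
\end{definition}

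\begin{lemma}
\label{lem:uniform}
Let Assumption~\ref{a:tame} hold.
Then $Z^\circ$ contains a dense $G_\delta$ subset of $Z$, and in particular every isolated point of $Z$.
If $F$ and $G$ are definable in a common o-minimal structure, then $\dim(Z\setminus Z^\circ)<\dim Z$.
\end{lemma}

\begin{proof}
We give the argument for $F$.
The same argument applies to $G$, and we intersect the two dense $G_\delta$ sets.
Fix $\rho$ and $(\bar u,\bar\lam)\in Z$.
Expanding the square in the definition of $\phi$ gives
\begin{equation}
\label{eq:chi}
\begin{aligned}
\chi(h)&:=\tfrac\rho2\norm h^2-\big(\phi(\bar z+h)-\phi(\bar z)-\ip{\bar\lam}{h}\big)\\
&\phantom{:}=\max_x\set{-\tF(x)-\tfrac\rho2\norm{A(x-\bar x)}^2-\rho\ip{A(x-\bar x)}{h}}
\;\in\;[0,C\norm h^2].
\end{aligned}
\end{equation}
The upper bound comes from Lemma~\ref{lem:calm}.
The maximizers are the solutions of \eqref{SP}.
Thus $\chi$ is convex, and $g=-\rho a$ is a subgradient of $\chi$ at $h$ for each such solution.
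Moreover,
\begin{equation}
\label{eq:euler}
\ip gh-2\chi(h)=2\tF(x)+\rho\ip a{a+h}.
\end{equation}
So \eqref{eq:trap} is an approximate form of Euler's identity for $\chi$.

By Assumption~\ref{a:tame}, the convex functions $h\mapsto\chi(th)/t^2$ converge pointwise as $t\downarrow0$.
The limit is finite and positively homogeneous of degree two.
Pointwise convergence of finite convex functions is uniform on bounded sets \cite[Thm.~10.8]{rockCA}.
Hence for each integer $i\ge1$ there is an integer $j\ge1$ such that
\begin{equation}
\label{eq:homog}
\abs{\chi(\tau h)-\tau^2\chi(h)}\le i^{-2}\norm h^2
\qquad\text{for all }\norm h\le1/j,\ \tau\in[0,2].
\end{equation}
Combine \eqref{eq:homog} with the subgradient inequalities $\chi((1\pm i^{-1})h)-\chi(h)\ge\pm i^{-1}\ip gh$.
This gives
\begin{equation}
\label{eq:eulerbound}
\abs{\ip gh-2\chi(h)}\le i^{-1}\big(\chi(h)+\norm h^2\big)\le Ci^{-1}\norm h^2
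\qquad\text{for }\norm h\le1/j.
\end{equation}

Let $E_{\rho,i,j}$ be the set of points of $Z$ at which \eqref{eq:homog} holds.
The function $\phi$ is continuous, being a quadratic minus a finite convex function.
So the first line of \eqref{eq:chi} shows that $E_{\rho,i,j}$ is closed.
For fixed $\rho$ and $i$ these sets cover the closed set $Z$.
By Baire's theorem, the union $O_{\rho,i}$ of their interiors relative to $Z$ is open and dense in $Z$.
Let $O$ be the intersection of the sets $O_{\rho,i}$ over all integers $\rho>\rho_0$ and $i\ge1$.
It is a dense $G_\delta$ set.
By \eqref{eq:euler} and \eqref{eq:eulerbound}, its points have the property in Definition~\ref{def:uniform} for every integer $\rho>\rho_0$.

For general $\rho$, take an integer $\rho'>\rho$.
Given a solution $x$ of \eqref{SP}, define $h'$ by $\rho'(a+h')=\rho(a+h)$.
Replacing $(\rho,h)$ by $(\rho',h')$ adds $\frac{\rho'-\rho}{2}\norm{A(\cdot-x)}^2$ and a constant to the objective of \eqref{SP}, so $x$ remains a solution.
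The left side of \eqref{eq:trap} is unchanged, and $\norm{h'}\le C\norm h$ by Lemma~\ref{lem:calm}.
Hence $O\subset Z^\circ$.

In the definable case, $Z^\circ$ is definable and $Z\setminus Z^\circ$ is its frontier.
The frontier of a nonempty definable set has smaller dimension than the set \cite[Ch.~4]{vdd}.
\end{proof}

The next result is the identity mentioned in the introduction.

\begin{proposition}
\label{prop:identity}
Let $(u^*,\lam^*)\in Z^\circ$ and $\epsilon>0$.
Let $s$ be sufficiently close to $s^*$, and choose $(\bar u,\bar\lam)\in Z$ so that $\bar s$ is a nearest point of $Z_\rho$ to $s$.
Then $\norm{(\bar u,\bar\lam)-(u^*,\lam^*)}\le C\norm{s-s^*}$, and every step from $s$ satisfies
\begin{equation}
\label{eq:identity}
\abs{\norm{s^+-\bar s}^2-\norm{s-\bar s}^2+\frac4\rho\big(L_{\rho/2}(x,y,\bar\lam)-p^*\big)}
\le\epsilon\norm{s-\bar s}^2.
\end{equation}
\end{proposition}

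\begin{proof}
Since $\norm{s-\bar s}\le\norm{s-s^*}$, the first claim follows by applying \eqref{eq:step} at both saddle points.
Choose $(\bar x,\bar y)\in S$ with $B\bar y=\bar u$.
Put $h=s-\bar s$, $a=A(x-\bar x)$ and $a'=B(y-\bar y)$, so that $w=a+a'$.
The two subproblems have parameters $h$ and $h+2a'$, both of norm at most $C\norm h$.
By Definition~\ref{def:uniform},
\[
2\tG(y)=-\rho\ip{a'}{a'+h}+o(\norm h^2),\qquad
2\tF(x)=-\rho\ip{a}{a+h+2a'}+o(\norm h^2),
\]
uniformly over all choices as $s\to s^*$.
Adding these gives
\[
2\big(\tF(x)+\tG(y)\big)=-\rho\big(\norm w^2+\ip wh\big)+o(\norm h^2).
\]
Therefore
\[
\norm{h+w}^2-\norm h^2=2\ip wh+\norm w^2
=-\frac4\rho\Big(\tF(x)+\tG(y)+\frac\rho4\norm w^2\Big)+o(\norm h^2).
\]
By \eqref{eq:Lcentered}, this is \eqref{eq:identity}.
\end{proof}

We will use primal growth with penalty $\rho/2$ and dual growth with penalty $2\rho$.
The next lemma permits this.

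\begin{lemma}
\label{lem:anyr}
If \eqref{eq:primal} holds for one $r>\rho_0$, then it holds for every $r>\rho_0$, with $\sigma$ depending on $r$.
The same is true of \eqref{eq:dual}.
\end{lemma}

\begin{proof}
For $\bar\lam\in\Lambda$, the gap $L_r-p^*$ is the sum of the nonnegative terms $L_{\rho_0}-p^*$ and $\frac{r-\rho_0}2\norm{Ax+By-b}^2$.
So the gaps for two values of $r$ are within a constant factor of each other, which settles \eqref{eq:primal}.

Suppose \eqref{eq:dual} holds for $r$.
The function $D_r(\bar u,\lam)$ is nondecreasing in $r$, so only $r'>r$ needs an argument.
Let $\bar\lam$ be the projection of $\lam$ onto $\Lambda$, let $t=(r-\rho_0)/(r'-\rho_0)$, and let $\lam_t=\bar\lam+t(\lam-\bar\lam)$.
Then $\norm{\lam_t-\lam^*}\le\norm{\lam-\lam^*}$ and $\dist(\lam_t,\Lambda)=t\dist(\lam,\Lambda)$.
Since $D_r(\bar u,\lam)$ is jointly concave in $(r,\lam)$ and $D_{\rho_0}(\bar u,\bar\lam)=p^*$,
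\[
(1-t)p^*+tD_{r'}(\bar u,\lam)\le D_r(\bar u,\lam_t)\le p^*-\sigma t^2\dist(\lam,\Lambda)^2.
\]
Thus \eqref{eq:dual} holds for $r'$ with constant $\sigma t$.
\end{proof}

\begin{proposition}
\label{prop:error}
Let \eqref{eq:dual} hold at $(u^*,\lam^*)\in Z$.
For $s$ sufficiently close to $s^*$, every step from $s$ satisfies
\[
\dist(s,Z_\rho)\le C\big(\norm w+\dist(By,Y)\big).
\]
\end{proposition}

\begin{proof}
Let $\hat u$ be a nearest point of $Y$ to $By$, and put $d=\norm{By-\hat u}$ and $e=\dist(\lam,\Lambda)$.
By \eqref{eq:step}, $(\hat u,\lam)$ is close to $(u^*,\lam^*)$.
The points $x$ and $y$ minimize, respectively,
\[
F(x')+\ip\lam{Ax'}+\tfrac\rho2\norm{Ax'+By-b}^2
\quad\text{and}\quad
G(y')+\ip\lam{By'}+\tfrac\rho2\norm{By'-By}^2.
\]
Hence $D_\rho(By,\lam)=L_\rho(x,y,\lam)$.
Comparing $\lam$ with its projection onto $\Lambda$ shows that this number is at least $p^*-e\norm w$.
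On the other hand, the inequality $\norm{v+v'}^2\le2\norm v^2+2\norm{v'}^2$ and Lemma~\ref{lem:anyr} give
\[
D_\rho(By,\lam)\le D_{2\rho}(\hat u,\lam)+2\rho d^2\le p^*-\sigma e^2+2\rho d^2.
\]
So $\sigma e^2\le e\norm w+2\rho d^2$, which implies $e\le C(\norm w+d)$.
Finally, $\dist(s,Z_\rho)\le e/\rho+d$.
\end{proof}

\subsection{Main result}

For a run of \eqref{admm}, write
\[
d_k=\dist((By^k,\lam^k),Z),\qquad e_k=\norm{(By^k,\lam^k)-(u^*,\lam^*)}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{a:saddle} and \ref{a:tame} hold.
The set $Z^\circ$ is dense in $Z$ and contains all its isolated points.
At every $(u^*,\lam^*)\in Z^\circ$ the following are equivalent.
\begin{enumerate}
\item[(a)] The growth conditions of Assumption~\ref{a:growth} hold.
\item[(b)] For every $\rho>2\rho_0$ there exist $\epsilon>0$ and $\theta\in(0,1)$ such that every run with $e_0<\epsilon$ satisfies
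\[
\dist(s^{k+1},Z_\rho)\le\theta\dist(s^k,Z_\rho)\qquad\text{for all }k\ge1.
\]
\item[(c)] For some $\rho>\rho_0$ there exist $\epsilon,C>0$ and $\theta\in(0,1)$ such that every run with $e_0<\epsilon$ satisfies $d_k\le C\theta^kd_0$ for all $k$.
\end{enumerate}
The runs in (b) satisfy $\sup_k e_k\le Ce_0$, and $(By^k,\lam^k)$ converges R-linearly to a point of $Z$.
Moreover, $Ax^k+By^k\to b$ and $F(x^k)+G(y^k)\to p^*$ R-linearly, and $\dist((x^k,y^k),S)\to0$.
\end{theorem}

\begin{proof}
The claim about $Z^\circ$ is Lemma~\ref{lem:uniform}.

\emph{(a) implies (b).}
Fix $\rho>2\rho_0$.
Consider a step from a point $s$ near $s^*$, with $(\bar u,\bar\lam)$ as in Proposition~\ref{prop:identity}, and let $\ell=L_{\rho/2}(x,y,\bar\lam)-p^*$.
Since $\rho/2>\rho_0$, Inequality~\eqref{eq:residual} gives $\norm w^2\le C\ell$.
The point $(By,\bar\lam)$ is near $(u^*,\lam^*)$, so \eqref{eq:primal} and Lemma~\ref{lem:anyr} give $\dist(By,Y)^2\le C\ell$.
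By Proposition~\ref{prop:error}, there is a constant $\kappa\in(0,\rho/2)$ with $\ell\ge\kappa\norm{s-\bar s}^2$.
Now apply Proposition~\ref{prop:identity} with tolerance $2\kappa/\rho$.
We obtain $\delta>0$ such that
\[
\dist(s^+,Z_\rho)\le\theta\dist(s,Z_\rho)\quad\text{whenever }\norm{s-s^*}<\delta,
\qquad\theta=\sqrt{1-2\kappa/\rho}.
\]
By \eqref{eq:step}, $\norm{s^{k+1}-s^k}\le C\dist(s^k,Z_\rho)$ for $k\ge1$.
By \eqref{eq:oneiter}, $\norm{s^1-s^*}\le Ce_0$.
So if $s^1,\dots,s^k$ lie within $\delta$ of $s^*$, then
\begin{equation}
\label{eq:capture}
\norm{s^{k+1}-s^*}\le\Big(1+\frac C{1-\theta}\Big)\norm{s^1-s^*}\le C'e_0,
\end{equation}
with $C'$ independent of $k$.
For $\epsilon=\delta/C'$, induction on $k$ proves (b).

\emph{(b) implies (c) and the final assertions.}
Inequality~\eqref{eq:oneiter} gives $d_1\le Cd_0$, so (c) follows from \eqref{eq:equiv}.
As above, the increments of $s^k$ are bounded by a geometric sequence.
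Hence \eqref{eq:capture} holds for all $k$, and $s^k$ converges R-linearly to some $\bar s\in Z_\rho$.
Applying \eqref{eq:step} at $s^*$ gives $e_k\le Ce_0$.
Applying \eqref{eq:step} and Lemma~\ref{lem:calm} at $\bar s$ gives R-linear convergence of $By^k$, $\lam^k$, $Ax^k$, $F(x^k)$ and $G(y^k)$ to their values at a corresponding solution and multiplier.
The sequence $(x^k,y^k)$ is bounded, and by lower semicontinuity its cluster points lie in $S$.

\emph{(c) implies (a).}
Fix $K\ge1$ such that $d_K\le d_0/2$ for all runs with $e_0<\epsilon$.
We show that a run which starts with a small primal or dual gap cannot move far in $K$ iterations.
Constants may now depend on $K$.

For primal growth, take $x^0\in\dom F$, $y^0\in\dom G$ and $\lam^0=\bar\lam\in\Lambda$ with $e_0<\epsilon$, and take any run from $(y^0,\lam^0)$.
Put
\[
M_k=L_\rho(x^k,y^k,\bar\lam)-p^*+\norm{\lam^k-\bar\lam}^2.
\]
Let $(x',y')$ be either $(x^{k+1},y^k)$ or $(x^{k+1},y^{k+1})$, and let $\ell'=L_\rho(x',y',\bar\lam)-p^*$.
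In both cases $L_\rho(x',y',\lam^k)\le L_\rho(x^k,y^k,\lam^k)$.
With \eqref{eq:residual}, this gives
\[
\ell'\le M_k+\norm{\lam^k-\bar\lam}\big(\norm{Ax^k+By^k-b}+\norm{Ax'+By'-b}\big)
\le CM_k+C\sqrt{M_k\ell'}.
\]
Hence $\ell'\le CM_k$, and $\norm{Ax'+By'-b}^2\le CM_k$ by \eqref{eq:residual}.
The multiplier update then gives $M_{k+1}\le CM_k$.
Subtracting the two residuals gives $\norm{B(y^{k+1}-y^k)}^2\le CM_k$.
Since $d_0=\dist(By^0,Y)$, we obtain
\[
d_0\le\norm{B(y^K-y^0)}+d_K\le C\sqrt{M_0}+d_0/2.
\]
Thus $d_0^2\le CM_0$, which is \eqref{eq:primal} with $r=\rho$.

For dual growth, fix $r\in(\rho_0,\rho)$.
Take $(\bar x,\bar y)\in S$, $y^0=\bar y$, and any $\lam^0$ with $e_0<\epsilon$.
Let $\gamma=p^*-D_r(B\bar y,\lam^0)$.
Applying \eqref{eq:oneiter} $K$ times with $\bar\lam=\lam^0$ gives $\norm{\lam^K-\lam^0}\le C\sqrt\gamma$.
Now $d_0=\dist(\lam^0,\Lambda)$, so $d_0\le C\sqrt\gamma+d_0/2$.
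This is \eqref{eq:dual}.
By Lemma~\ref{lem:anyr}, both conditions hold for a common $r$.
\end{proof}

We now specialize to the setting of \cite{harwood}, namely
\[
\min\set{f(x):c(x)=0,\ Ax+By=b},\qquad f,c\in C^2.
\]
Let $(x^*,y^*,\mu^*,\lam^*)$ be a KKT point, and put $H=\nabla^2f(x^*)+\sum_j\mu_j^*\nabla^2c_j(x^*)$ and
\[
\rho_\sharp=\inf\set{r\ge0:\ \xi\tr H\xi+r\norm{A\xi+B\eta}^2>0\text{ for all }(\xi,\eta)\ne0\text{ with }\nabla c(x^*)\tr\xi=0}.
\]
The second-order sufficient conditions make $\rho_\sharp$ finite \cite[Appendix~A]{harwood}.

\begin{corollary}
\label{cor:smooth}
Suppose this KKT point satisfies the linear independence constraint qualification and the second-order sufficient conditions.
As in \cite{harwood}, let each $x$-subproblem return the local minimizer and multiplier nearest to $(x^*,\mu^*)$.
For every $\rho>2\rho_\sharp$ there exist $\epsilon>0$ and $\theta\in(0,1)$ such that, if $\norm{(y^0,\lam^0)-(y^*,\lam^*)}<\epsilon$, then
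\[
V^k=\tfrac1\rho\norm{\lam^k-\lam^*}^2+\rho\norm{B(y^k-y^*)}^2
\]
satisfies $V^{k+1}\le\theta^2V^k$ for $k\ge1$, and $(x^k,y^k,\mu^k,\lam^k)\to(x^*,y^*,\mu^*,\lam^*)$ R-linearly.
\end{corollary}

The proof is a verification of Assumptions~\ref{a:saddle}--\ref{a:growth} and is given in Appendix~\ref{app:smooth}.

\section{Discussion}
\label{sec:discussion}

\subsection{Compared with other work}

The Lyapunov function is the classical one \cite{boyd,eckstein,harwood}.
The strategy of combining an approximate Fej\'er inequality with an error bound is due to Hesse and Luke \cite{hesse} and to Luke, Thao and Tam \cite{ltt}.
That an error bound is necessary for linear convergence of fixed point iterations is shown in \cite{lteb}.
Relations between quadratic growth, error bounds and linear rates are developed in \cite{dl} for proximal methods and in \cite{ding} for splitting methods in conic programming.
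Semialgebraicity is used in place of regularity in the study of quadratic growth in \cite{di}.
A trapezoidal rule for prox-regular functions appears in Gfrerer \cite{gfrerer}, and \eqref{eq:trap} can be viewed as a second-order relative of the semismoothness of definable functions \cite{bdl}.
What we add is that the Fej\'er inequality need not be assumed or drawn from regularity.
It follows from the saddle point alone, in the sharp form \eqref{eq:identity}, and this leads to the characterization in Theorem~\ref{thm:main}.

Theorem~\ref{thm:main} contains the main result of \cite{harwood}.
It also applies to data excluded by \cite{atenas,lin,xie}; see \S\ref{sec:rank}.
It does not subsume those three papers.
The results of \cite{atenas,lin} are global, and \cite{lin,xie} obtain convergence for their more regular data in cases where the rate need not be linear.

\subsection{Local versus global solution}

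Theorem~\ref{thm:main} uses minimizers of the subproblems over fixed neighborhoods.
Near a singular point there may be other local minimizers in every neighborhood.
At an isolated solution, a multiplier estimate lets us accept any of them.
Below, $\hat\partial$ is the Fr\'echet subdifferential, and a point is called stationary if zero is a Fr\'echet subgradient there.
Every local minimizer is stationary.

\begin{proposition}
\label{prop:stationary}
Let $F$ and $G$ be definable and continuous on their domains.
Let $(x^*,y^*)\in S$, and suppose that $L_{\rho_0}(x,y,\lam^*)\ge p^*+\sigma\norm{(x,y)-(x^*,y^*)}^2$ for all $x,y$, where $\sigma>0$.
Suppose also that
\begin{equation}
\label{eq:mult}
\norm{\lam-\lam^*}\le C\big(\norm{(x,y)-(x^*,y^*)}+\norm{\lam'-\lam}\big)
\end{equation}
for all $(x,y,\lam,\lam')$ near $(x^*,y^*,\lam^*,\lam^*)$ with $-A\tr\lam'\in\hat\partial F(x)$ and $-B\tr\lam\in\hat\partial G(y)$.
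Then for each $\rho>2\rho_0$ there is $\delta>0$ with the following property.
If $(y^0,\lam^0)$ is within $\delta$ of $(y^*,\lam^*)$, and the subproblems return arbitrary stationary points within $\delta$ of $x^*$ and $y^*$, then $(x^k,y^k,\lam^k)\to(x^*,y^*,\lam^*)$ R-linearly.
\end{proposition}

\begin{proof}
Center $\tF$ and $\tG$ at $(x^*,y^*,\lam^*)$.
We claim that, for pairs with $-A\tr\lam'\in\hat\partial F(x)$,
\begin{equation}
\label{eq:trap2}
2\tF(x)+\ip{\lam'-\lam^*}{A(x-x^*)}=o\big(\norm{(x,\lam')-(x^*,\lam^*)}^2\big).
\end{equation}
Suppose not.
Curve selection \cite[Ch.~6]{vdd} gives a definable curve $(x(t),\lam'(t))$ of such pairs, at distance $t$ from $(x^*,\lam^*)$, on which the left side has modulus at least $\epsilon t^2$.
For small $t>0$, the curve and $\tF(x(t))$ are $C^1$, and the velocity of the curve has a finite limit $(\xi,\eta)$ as $t\downarrow0$.
Applying the subgradient inequality in both directions along the curve gives
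\[
\tfrac{d}{dt}\tF(x(t))=-\ip{\lam'(t)-\lam^*}{A\dot x(t)}=-t\ip\eta{A\xi}+o(t).
\]
Since $\tF(x(t))\to0$, integration yields $2\tF(x(t))=-t^2\ip\eta{A\xi}+o(t^2)$.
This contradicts the choice of the curve and proves \eqref{eq:trap2}.
The same holds for $G$.

For $k\ge1$, stationarity gives the two inclusions in the statement with $x=x^{k+1}$, $y=y^k$, $\lam=\lam^k$ and $\lam'=\lam^k+\rho(Ax^{k+1}+By^k-b)$.
Let $n_k=\norm{(x^{k+1},y^k)-(x^*,y^*)}\le2\delta$.
We have $\norm{s^1-s^*}\le C\delta$.
Assume inductively that $\norm{s^k-s^*}\le\norm{s^1-s^*}$.
Then $\lam$ and $\lam'$ are within $C\delta$ of $\lam^*$.
So \eqref{eq:mult} bounds $\norm{\lam-\lam^*}$, $\norm{\lam'-\lam^*}$ and $\norm{s^k-s^*}$ by $Cn_k$.
The computation in Proposition~\ref{prop:identity}, with \eqref{eq:trap2} in place of \eqref{eq:trap}, gives for small $\delta$
\[
\norm{s^{k+1}-s^*}^2\le\norm{s^k-s^*}^2-\tfrac{2\sigma}\rho n_k^2.
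\]
This completes the induction.
It also shows that $s^k\to s^*$ Q-linearly and that $n_k\le C\norm{s^k-s^*}$.
\end{proof}

For example, replace $c(x)=0$ in the problem of \cite{harwood} by $c(x)\in Q$, with $Q$ any closed set.
Then \eqref{eq:mult} follows from the same linear independence condition as there, because every Fr\'echet normal to $\set{c\in Q}$ at a point $x$ near $x^*$ lies in the range of $\nabla c(x)$.
This includes complementarity constraints without strict complementarity.

\subsection{Convergence rates and other considerations}

The numerical evidence discussed in \cite{harwood} suggested a linear rate, and Corollary~\ref{cor:smooth} confirms it.
The threshold $2\rho_0$ is explicit, but the rate $\theta$ and the radius $\epsilon$ depend on $\rho$ and are not.
When the saddle points are not isolated, Theorem~\ref{thm:main} makes no claim at the points of $Z\setminus Z^\circ$.
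The equivalence can fail there, as \S\ref{sec:remaining} shows.

\section{Illustrative examples}
\label{sec:examples}

\subsection{A rank constraint at a singular point}
\label{sec:rank}

Let $x$ and $y$ be $n_1\times n_2$ matrices, coupled by $x-y=0$.
Let $x^*$ have rank $\nu^*$, and suppose the rank is overestimated by $\nu$, where $\nu^*<\nu<\min(n_1,n_2)$.
Let $\mathcal M$ be a linear map whose kernel contains no nonzero matrix of rank at most $\nu+\nu^*$.
On a closed ball around $x^*$, take $F=\iota_{\{\operatorname{rank}\le\nu\}}$, and let $G$ be any lower semicontinuous semialgebraic function, finite at $x^*$, with
\[
G(y)\ge G(x^*)+\sigma\norm{\mathcal M(y-x^*)}^2,\qquad\sigma>0.
\]
Examples are $\norm{\mathcal M(y-x^*)}_1$ and the indicator function of $\set{\mathcal My=\mathcal Mx^*}$.
The rank constraint is not prox-regular at $x^*$, since its projection is multivalued at points arbitrarily close to $x^*$.

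Assumption~\ref{a:saddle} holds with $\rho_0=0$ and $0\in\Lambda$.
On $\dom F$ we have $\norm{x-x^*}\le C\norm{\mathcal M(x-x^*)}$, and therefore
\[
\norm{y-x^*}\le C\big(\norm{x-y}+\norm{\mathcal M(y-x^*)}\big).
\]
This gives $S=\set{(x^*,x^*)}$ and primal growth for the multiplier $0$.
For small $\lam$, let $\lam_1$ be a best rank-one approximation of $\lam$.
The choice $x=x^*-\lam_1/r$, $y=x^*$ shows that $D_r(u^*,\lam)\le p^*-\norm{\lam_1}^2/(2r)$.
Since $\Lambda$ is convex and $D_r=p^*$ on $Z$, this gives $\Lambda=\set0$ and dual growth.
By Theorem~\ref{thm:main}, ADMM converges locally and linearly to $x^*$ for \emph{every} $\rho>0$.

\subsection{Critical value of $\rho$}

Consider $\min\set{x_1x_2:x_1=y,\ x_2=y}$, an example from \cite{houska} that is also worked out in \cite{harwood}.
The quadratic form defining $\rho_\sharp$, minimized over $\eta$, equals
$\frac12(\xi_1+\xi_2)^2+\frac{r-1}2(\xi_1-\xi_2)^2$.
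So $\rho_\sharp=1$, and Corollary~\ref{cor:smooth} gives convergence for $\rho>2$.
If $\rho>1$, $y^0=0$ and $\lam^0=(t,-t)$ with $t\ne0$, then $y^k=0$ and $\lam^{k+1}=-\lam^k/(\rho-1)$.
These iterates do not converge for $1<\rho\le2$.
Hence the factor two cannot be lowered.
The threshold found in \cite{harwood} for this example by computing eigenvalues is exactly the one given by the general theory.

\subsection{Instability without dual growth}

For convex problems, ADMM needs no dual condition to converge.
For smooth nonconvex programs, the method of multipliers converges locally under second-order sufficiency alone \cite{fernandez}.
One might therefore expect that dropping \eqref{eq:dual} would cost only the linear rate.
This is false.

Let $\alpha=101/100$, and let $X=X_1\cup X_2\subset\R^3$ be the union of the semialgebraic arcs
\[
X_1=\set{\big(\tfrac{\sqrt3}2t,\,-\tfrac12t,\,\tfrac23t^{3/2}\big):0\le t\le1},\qquad
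X_2=\set{\big(0,\,t,\,-t^\alpha/\alpha\big):0\le t\le1}.
\]
Take $F=\iota_X$, $G=\iota_{[-1,1]}$, and the constraint $x-(y,0,0)=0$.

\begin{proposition}
\label{prop:unstable}
In this problem $S=\set{(0,0)}$, and $\Lambda=\set0$ for every $\rho_0\ge0$.
For every $r>0$ there is $\sigma>0$ with $L_r(x,y,0)\ge\sigma\norm{(x,y)}^2$.
Nevertheless, there is $\delta>0$ such that, for every $\rho>0$, there are starting points $(y^0,\lam^0)$ arbitrarily close to zero from which every run has
\[
\sup_k\norm{x^k}\ge\delta\qquad\text{and}\qquad\sup_k\norm{\lam^k}\ge\rho\delta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:unstable}.
The iterates alternate between a long drift on $X_2$ and four steps on $X_1$, and each such round moves the multiplier farther from zero.
A different nonconvergence example, for prox-regular data under H\"older subtransversality, is given in \cite{lin}.

\subsection{The remaining hypotheses}
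\label{sec:remaining}

Assumption~\ref{a:tame} cannot be omitted.
Let $F(x)=x^2+\iota_X(x)$ with $X=\set0\cup\{2^{-j}:j\ge1\}$, let $G=\iota_{[-1,1]}$, and impose $x=y$.
With $\rho_0=0$ we have $Z=\set{(0,0)}$, and Assumption~\ref{a:growth} holds.
For $\rho>6$, however, every $(y,\lam)=(2^{-j},0)$ is a fixed point of \eqref{admm}, because $2^{-j}$ is the point of $X$ nearest to $2^{-j}\rho/(\rho+2)$.

Nor can $Z^\circ$ be replaced by $Z$.
Let $X$ be the part of
\[
\set{x\in\R^3:x_2=0}\cup\set{(t,t^2,\pm t^2/2):t\ge0}
\]
in the closed unit ball.
Take $F=\iota_X$, let $G$ be the indicator function of the closed unit disk, impose $x=(y,0)$, and let $\rho_0=0$.
Then $Y$ is a segment of the first axis.
Near the origin, primal growth holds because $\abs{x_2}\le2\abs{x_3}$ on $X$.
Varying $y$ and $x_3$ gives $D_r(\bar u,\lam)\le-\norm\lam^2/(2r)$, so $\Lambda=\set0$ and dual growth holds.

If $\lam_1=\lam_2=0$, one iteration maps $v=(y,-\lam_3/\rho)$ to $(x_1,x_2,v_3-x_3)$, where $x$ is a nearest point of $X$ to $v$.
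Start from $v^0=(t,t^2,t^2/4)$.
Magnified by $t^{-2}$ about $(t,0,0)$, the set $X$ converges as $t\downarrow0$ to the union of the plane $x_2=0$ and the two lines $\R\times\set{(1,\pm\frac12)}$.
The unique nearest point of this union to $(0,1,\pm\frac14)$ is $(0,1,\pm\frac12)$.
Hence $v^k=(t,t^2,(-1)^kt^2/4)+o(t^2)$ for each fixed $k$, and $d_k/d_0\to1$ as $t\downarrow0$.
So statement (c) of Theorem~\ref{thm:main} fails at the origin.

\section{Conclusions}

At isolated or generic saddle points of a semialgebraic problem, local linear convergence of ADMM is decided by primal and dual quadratic growth, however singular the data are.
The same argument gives a linear rate and the optimal penalty threshold for smooth nonlinear programs.
When dual growth fails, singularities do matter, and they can make even a unique saddle point unstable.

\appendix

\section{Proof of Corollary~\ref{cor:smooth}}
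\label{app:smooth}

Choose $\rho_0\in(\rho_\sharp,\rho/2)$.
The point $(x^*,y^*)$, with multiplier $\mu^*$, satisfies the second-order sufficient conditions for minimizing
\[
f(x)+\ip{\lam^*}{Ax+By-b}+\tfrac{\rho_0}2\norm{Ax+By-b}^2\quad\text{subject to }c(x)=0.
\]
These conditions imply local quadratic growth \cite[Prop.~3.2.1]{bertsekas}.
So there are closed balls $U$ and $W$ around $x^*$ and $y^*$ such that, with $F=f+\iota_{U\cap\{c=0\}}$ and $G=\iota_W$,
\begin{equation}
\label{eq:QG}
L_{\rho_0}(x,y,\lam^*)\ge f(x^*)+\sigma\norm{(x,y)-(x^*,y^*)}^2\qquad\text{for all }x,y.
\end{equation}
Thus Assumption~\ref{a:saddle} holds, $S=\set{(x^*,y^*)}$ and $\lam^*\in\Lambda$.
Inequality \eqref{eq:QG} also shows that $B$ is injective.
Put $u^*=By^*$.

By linear independence and the implicit function theorem, there is a $C^1$ map $w\mapsto(x(w),y(w))$, defined near $0$ and equal to $(x^*,y^*)$ at $0$, with $c(x(w))=0$ and $Ax(w)+By(w)-b=w$.
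The KKT conditions give $L_0(x(w),y(w),\lam^*)=p^*+O(\norm w^2)$.
Hence, for small $w$,
\[
D_r(u^*,\lam)\le p^*+\ip{\lam-\lam^*}w+C\norm w^2.
\]
Taking $w=-(\lam-\lam^*)/(2C)$ gives $D_r(u^*,\lam)\le p^*-\norm{\lam-\lam^*}^2/(4C)$ for $\lam$ near $\lam^*$.
Since $\Lambda$ is convex and $D_r=p^*$ on $Z$, it follows that $Z=\set{(u^*,\lam^*)}$.
Together with \eqref{eq:QG}, this proves Assumption~\ref{a:growth}.

Now consider any penalty parameter $\rho>\rho_0$.
By \eqref{eq:QG} with $y=y^*$ and Lemma~\ref{lem:calm}, every $x$ attaining $\phi(z)$ satisfies $\norm{x-x^*}\le C\norm{z-z^*}$.
For $z$ near $z^*$, such a point is interior to $U$.
It is therefore a local minimizer of the unrestricted subproblem, and by linear independence it has a multiplier near $\mu^*$.
At $z^*$ the subproblem satisfies linear independence and the second-order sufficient conditions, so its KKT matrix is nonsingular.
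By the implicit function theorem, it has exactly one KKT pair $(x(z),\mu(z))$ in a fixed ball around $(x^*,\mu^*)$, and this pair is $C^1$ in $z$.
So the minimizer over $U$ is the one selected by the nearest-point rule.
Moreover $\nabla\phi(z)=\rho(Ax(z)+z)$, so $\phi$ is $C^2$ near $z^*$ with $\nabla\phi(z^*)=\lam^*$.
As $\psi$ is semialgebraic, Assumption~\ref{a:tame} holds.

Theorem~\ref{thm:main} now applies.
Since $\sup_ke_k\le Ce_0$ and $B$ is injective, for small $e_0$ every $y^k$ is interior to $W$.
For $k\ge1$ it therefore solves the unrestricted convex $y$-subproblem.
So the run coincides with the iteration of \cite{harwood}.
For $k\ge1$ we have $B\tr\lam^k=B\tr\lam^*=0$, and hence $V^k=\rho\norm{s^k-s^*}^2$.
Statement (b) gives $V^{k+1}\le\theta^2V^k$.
Finally, $(x^{k+1},\mu^{k+1})$ is a $C^1$ function of $(y^k,\lam^k)$, so it converges R-linearly as well.
\qed

\section{Proof of Proposition~\ref{prop:unstable}}
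\label{app:unstable}

On $X$ we have $\norm x\le2\norm{(x_2,x_3)}\le2\norm{x-(y,0,0)}$.
This gives the claims about $S$ and $L_r$.
If $\lam\in\Lambda$, then taking $x=0$ gives $\lam_1=0$, and taking $y=0$ gives $\ip\lam x\ge-\frac{\rho_0}2\norm x^2$ on $X$.
Letting $t\downarrow0$ on both arcs gives first $\lam_2=0$ and then $\lam_3=0$.

Start with $\lam_1^0=0$, a property that the iteration preserves.
Write $v=(\xi,\eta,\zeta)=(y,-\lam_2/\rho,-\lam_3/\rho)$.
Then \eqref{admm} becomes
\[
v^+=(x_1,\ \eta-x_2,\ \zeta-x_3),
\]
where $x\in X$ maximizes the \emph{score} $\ip vx-\frac12\norm x^2$.
This iteration does not involve $\rho$.
We consider states with $\zeta>0$ small, $\xi=O(\zeta^2)$ and $0<\eta=O(\zeta^2)$.

\emph{Scores on the two arcs.}
On $X_2$ the score is $\eta t-\frac12t^2-\zeta t^\alpha/\alpha-t^{2\alpha}/(2\alpha^2)$.
It is strictly concave, with positive slope at $0$.
Its maximizer $t\in(0,\eta)$ satisfies $\eta-t=(\zeta+t^\alpha/\alpha)t^{\alpha-1}$.
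So $t\le(\eta/\zeta)^{100}=O(\zeta^{100})$, and the best score on $X_2$ is positive and $O(\zeta^{102})$.
If $X_2$ is selected, then
\begin{equation}
\label{eq:drift}
\xi^+=0,\qquad\eta^+=\eta-t,\qquad\zeta^+-\zeta=\frac{\eta^+(\eta-\eta^+)}{\alpha\zeta^+}.
\end{equation}
On $X_1$, the substitution $t=\zeta^2\tau$ turns the score into
\begin{equation}
\label{eq:score}
\zeta^4\Big(\tau\big[\omega-\tfrac12(\sqrt\tau-\tfrac23)^2\big]-\tfrac29\zeta^2\tau^3\Big),
\qquad\omega=\frac29+\frac{\sqrt3\,\xi-\eta}{2\zeta^2}.
\end{equation}
A selected point has positive score, so $X_1$ is selected only if $\omega>0$.
Testing $\tau=4/9$ shows that $X_2$ is selected only if $\omega\le O(\zeta^2)$.
Suppose $\zeta\to0$ and $\omega\to\bar\omega\ge0$, and $X_1$ is selected.
Then
\begin{equation}
\label{eq:tau}
\sqrt\tau\to\tfrac12\Big(1+\sqrt{\tfrac19+4\bar\omega}\Big).
\end{equation}
For $\bar\omega=0$, this follows from positivity of the score.
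For $\bar\omega>0$, positivity keeps $\tau$ bounded, and the right side is the square root of the unique maximizer of $\tau[\bar\omega-\frac12(\sqrt\tau-\frac23)^2]$.

Call a state \emph{initial with size $R$} if $\xi=0$, $\zeta=R>0$ and $2.39\le\eta/R^2\le2.40$.
We follow any run from such a state.
All error terms below are uniform as $R\downarrow0$.

\emph{The drift.}
At first $\omega<0$, so $X_2$ is selected.
While this continues, $\eta$ decreases and $\zeta$ increases, and summing \eqref{eq:drift} gives $\zeta=R+O(R^3)$.
Each step changes $\omega$ by $o(1)$.
During these steps $\eta\ge(\frac49-o(1))R^2$, so $t$ is bounded below by a positive number depending on $R$.
Hence $X_1$ is selected after finitely many steps.
At that moment $0<\omega=o(1)$, that is, $\eta=(\frac49+o(1))R^2$.
Summing \eqref{eq:drift} again, we find that the drift has increased $\zeta$ by at least
\[
\Big(\frac{2.39^2-(4/9)^2}{2\alpha}-o(1)\Big)R^3>2.72R^3
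\]
for small $R$.

\emph{The steps on $X_1$.}
After consecutive steps on $X_1$ with limiting parameters $\tau_0,\dots,\tau_j$, we still have $\zeta=R+O(R^3)$, and
\[
\frac\xi{R^2}\to\frac{\sqrt3}2\tau_j,\qquad
\frac\eta{R^2}\to\frac49+\frac12\sum_{i\le j}\tau_i,\qquad
\omega\to\omega_{j+1}:=\frac34\tau_j-\frac14\sum_{i\le j}\tau_i.
\]
Starting from $\omega_0=0$, formula \eqref{eq:tau} gives the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
j&0&1&2&3&4\\\hline
\omega_j&0&\frac29&\frac7{18}&\frac14\big(\sqrt{5/3}-\frac19\big)&-0.118\ldots\\
\sqrt{\tau_j}&\frac23&1&\frac12\big(1+\sqrt{5/3}\big)&\frac12\big(1+\sqrt[4]{5/3}\big)&
\end{array}
\]
Since $\omega_1,\omega_2,\omega_3>0>\omega_4$, there are exactly four steps on $X_1$ when $R$ is small.
They decrease $\zeta$ by
\[
\Big(\tfrac23\sum_{j=0}^3\tau_j^{3/2}+o(1)\Big)R^3=(2.678\ldots+o(1))R^3<2.68R^3.
\]
The next step is on $X_2$.
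It resets $\xi$ to $0$, does not decrease $\zeta$, and leaves
\[
\frac\eta{\zeta^2}=\frac49+\frac12\sum_{j=0}^3\tau_j+o(1)=2.393\ldots+o(1).
\]

\emph{Conclusion.}
We have shown that there is $R_0>0$ with the following property.
Every run from an initial state of size $R\le R_0$ reaches an initial state whose size lies in $[R+0.04R^3,\,2R]$.
On the way it produces an iterate with $\norm x\ge R^2$, since $\tau_2>1$.
Start with any size $R\le R_0$, however small, and repeat.
After finitely many rounds the size exceeds $R_0$, so that $\norm{\lam^k}>\rho R_0$.
The last of these rounds begins with size greater than $R_0/2$, so it contains an iterate with $\norm{x^k}\ge R_0^2/4$.
The proposition follows with $\delta=\min\set{R_0,R_0^2/4}$.
\qed

\end{document}
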